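\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\H{\mathrm{H}}
\def\t{\tau}
\def\prox{\mathrm{prox}}
\def\Prox{\mathrm{Prox}}
\def\epi{\mathrm{Epi}}

\title{Sensitivity analysis of variational inequalities via a convexity argument: a short proof of the Adly--Bourdin theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a strongly monotone variational inequality of second kind in a Hilbert space, whose operator, convex function and right-hand side all depend on a parameter. S.~Adly and L.~Bourdin proved, under semi-differentiability and twice epi-differentiability assumptions, that the solution has a derivative in the parameter, which solves another variational inequality. We give a short proof of their theorem, with the same hypotheses and the same conclusion. One test function yields a convex inequality. We evaluate it on a sphere of fixed radius and take one weak limit. The proof needs neither Attouch's theorem nor proto-derivatives, and it requires no a priori bound on the difference quotients.
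\end{abstract}

\tableofcontents

\section{Introduction}
Throughout, $\H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\Vert\cdot\Vert$, and $\R_+:=[0,+\infty)$. We write $\to$ for convergence in norm and $\rightharpoonup$ for weak convergence.

\subsection{Context of the paper}\label{seccontext}
For $t\geq0$, let $y(t)$ solve the variational inequality
$$ \forall z\in\H,\quad \langle A(t,y),z-y\rangle+f(t,z)-f(t,y)\geq\langle x(t),z-y\rangle, $$
in which $A(t,\cdot)$ is Lipschitz continuous and strongly monotone, and $f(t,\cdot)$ is proper, lower semi-continuous and convex. One wishes to know whether $y'(0)$ exists. For the projection onto a fixed polyhedric set, the question was settled by F.~Mignot~\cite{Mignot} and A.~Haraux~\cite{Haraux}. For the proximity operator of a fixed convex function, R.T.~Rockafellar~\cite{Rock} and C.N.~Do~\cite{Do} identified twice epi-differentiability as the relevant hypothesis.

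\medskip

S.~Adly and L.~Bourdin~\cite{AB} allowed $A$, $f$ and $x$ to vary together. Their main result, \cite[Theorem~42]{AB}, is Theorem~\ref{thmmain} below. They compute the subdifferentials of the second-order difference quotients of $f$, and obtain their graphical convergence from Attouch's theorem~\cite[Theorem~3.66]{Attouch}. A sum rule and an inversion rule then give the proto-derivative of the solution operator, and a Lipschitz argument turns it into a derivative.

\medskip

Two lines of simplification followed. The first replaces $\partial f$ by a maximal monotone operator. S.~Adly and R.T.~Rockafellar~\cite{AR} assume that this operator has a maximal monotone proto-derivative. G.~Wachsmuth~\cite[Theorem~12]{W} gives an easier proof by assuming that its resolvent is directionally differentiable. In our setting, the latter assumption is the conclusion of Theorem~\ref{thmmain} for $A=\mathrm{Id}$, so the step performed by Attouch's theorem remains to be done.

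\medskip

The second line is due to C.~Christof and G.~Wachsmuth~\cite[Theorem~2.13]{CW}, who avoid Attouch's theorem by using recovery sequences as test functions. Their argument is elementary and is the closest to ours. It is carried out for a function $f$ independent of $t$ (possibly nonconvex) and for an operator with a linear first-order expansion, and it starts from a bound $\Vert y(t)-y(0)\Vert\leq Lt$. When $f$ depends on $t$, this bound is itself part of the problem (see Example~\ref{exsqrt}).

\medskip

Finally, a change of scale turns Theorem~\ref{thmmain} into a stability statement of the kind studied by U.~Mosco~\cite{Mosco}. The usual direct proof of such a statement has four stages: a uniform minorization of the convex functions, a bound on the solutions, the identification of their weak cluster points by Minty's lemma, and the passage from weak to strong convergence.

\subsection{Contributions of the paper}
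We prove Theorem~\ref{thmmain} from the definitions, and we replace these four stages by a single passage to the limit. Let $u$ be the expected derivative, let $u_n$ be difference quotients of $y$, and let $w_n\to u$ be a recovery sequence. The variational inequality shows that the error $u_n-w_n$ satisfies a convex inequality which $0$ satisfies as well. If the error has norm at least $\varepsilon$, it can therefore be shortened to a vector of norm exactly $\varepsilon$ that still satisfies the inequality. This has two effects. The shortened vectors are bounded, whatever the size of $u_n$. Moreover the quadratic term coming from strong monotonicity becomes a constant, so it is not lost in a weak limit. That limit contradicts the definition of~$u$.

\medskip

The ingredients are known. Testing with a recovery sequence goes back to~\cite{Mosco} and is the basis of~\cite{CW}. Moving a monotone operator to the test point is the trivial half of the device of G.J.~Minty~\cite{Minty}. Solving the limit problem first, so that $A$ is differentiated only along a strongly convergent sequence, is done in~\cite[Theorem~12 and Remark~13]{W} (see also~\cite{Levy}). Shortening a vector to a fixed sphere is a classical way to locate minimizers of convex functions, as in the lemma of N.L.~Hjort and D.~Pollard~\cite[Lemma~2]{HP}, and a similar shortening is commonly used to prove the uniform minorization mentioned above. Our contribution is the observation that one shortening, applied after the operator has been moved to the recovery sequence, proves the entire theorem, although $A$ need not be a gradient.

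\subsection{Applications and additional comments}
In~\cite{AB}, the proto-differentiability of the proximity operator and the existence of a convergent supporting hyperplane are steps towards the main theorem. Here they follow from it in a few lines. We do not reprove the equivalence stated in~\cite[Theorem~34]{AB}, which we do not need. We also comment on the hypotheses that the proof really uses.

\subsection{Organization of the paper}
Sections~\ref{secrecalls} and~\ref{secsetting} contain the definitions and the standard facts that give a meaning to the statement. The theorem and its proof form Section~\ref{secmain}. The two applications are in Section~\ref{secappl} and the comments are in Section~\ref{seccomments}.

\section{Recalls on Mosco convergence and convex analysis}\label{secrecalls}

\subsection{M-convergence of a parameterized family of functions}
The parameters $\t$ and $t_n$ are always positive. Let $q$ and $q_\t$ be functions from $\H$ to $[-\infty,+\infty]$, and write $\epi(q):=\{(w,\lambda)\in\H\times\R\mid q(w)\leq\lambda\}$.

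\begin{definition}[M-convergence]\label{defmosco}
The family $(q_\t)_{\t>0}$ \textit{M-converges} to $q$ if, for every sequence $t_n\to0$, the following holds. Each point of $\epi(q)$ is the strong limit of a sequence whose $n$-th term lies in $\epi(q_{t_n})$ for large $n$, and each weak limit of such a sequence lies in $\epi(q)$.
\end{definition}

We use this definition in its familiar functional form. For every $t_n\to0$:
\begin{enumerate}
\item[(M1)] if $q(w)\in\R$, there is a \textit{recovery sequence} $w_n\to w$, that is, one with $\limsup q_{t_n}(w_n)\leq q(w)$;
\item[(M2)] if $w_n\rightharpoonup w$, then $q(w)\leq\liminf q_{t_n}(w_n)$.
\end{enumerate}
For (M1), approximate the point $(w,q(w))$. For (M2), take any real number $\lambda>\liminf q_{t_n}(w_n)$. Then $(w_n,\lambda)\in\epi(q_{t_n})$ along a subsequence, so $q(w)\leq\lambda$.

\subsection{Basics on variational inequalities}\label{secvi}
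Let $\Gamma_0(\H)$ be the class of lower semi-continuous convex functions $\H\to\R\cup\{+\infty\}$ that are not identically $+\infty$. For $0<\alpha\leq M$, let $\mathcal{A}_{\alpha,M}(\H)$ be the class of maps $A:\H\to\H$ such that, for all $z,z'\in\H$,
$$ \langle A(z)-A(z'),z-z'\rangle\geq\alpha\Vert z-z'\Vert^2,\qquad \Vert A(z)-A(z')\Vert\leq M\Vert z-z'\Vert. $$
Given $A\in\mathcal{A}_{\alpha,M}(\H)$, $f\in\Gamma_0(\H)$ and $x\in\H$, exactly one $y\in\H$ satisfies $f(y)\in\R$ and
\begin{equation}\label{eqvi}
\forall z\in\H,\quad f(y)-f(z)\leq\langle x-A(y),y-z\rangle .
\end{equation}
It is denoted by $\prox_{A,f}(x)$. This fact is classical~\cite{Brezis}. Indeed, with $\rho:=\alpha/M^2$, the solutions of~\eqref{eqvi} are the fixed points of the contraction $y\mapsto\prox_{\rho f}(y-\rho A(y)+\rho x)$, where $\prox_{\rho f}$ is the nonexpansive proximity operator of J.-J.~Moreau~\cite{Moreau}. In terms of the convex subdifferential, \eqref{eqvi} reads $x-A(y)\in\partial f(y)$.

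\section{Setting and generalized notions of differentiability}\label{secsetting}

\subsection{Setting of the paper}\label{secdata}
The data are three maps $A:\R_+\times\H\to\H$, $f:\R_+\times\H\to\R\cup\{+\infty\}$ and $x:\R_+\to\H$. For each $t\geq0$, we suppose that $A(t,\cdot)$ is Lipschitz continuous and strongly monotone, and that $f(t,\cdot)\in\Gamma_0(\H)$. We put
$$ y(t):=\prox_{A(t,\cdot),f(t,\cdot)}(x(t)),\qquad y_0:=y(0),\qquad v_0:=x(0)-A(0,y_0), $$
so that $v_0\in\partial(f(0,\cdot))(y_0)$. Derivatives at $t=0$ are right derivatives for the norm of~$\H$.

\subsection{Semi-differentiability and twice epi-differentiability}
The next two definitions are those of~\cite{AB}.

\begin{definition}[Semi-differentiability]\label{defsemi}
The map $A$ is \textit{semi-differentiable} at $y_0$ if, for each $w\in\H$, the quotient
$$ \frac{A(\t,y_0+\t w')-A(0,y_0)}{\t} $$
has a strong limit as $\t\to0$ and $w'\to w$. This limit is denoted by $D_sA(y_0)(w)$.
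\end{definition}

\begin{remark}\label{remclass}
If all the maps $A(t,\cdot)$ belong to $\mathcal{A}_{\alpha,M}(\H)$, then so does the above quotient as a function of $w'$. The two inequalities defining this class pass to pointwise limits, hence $D_sA(y_0)\in\mathcal{A}_{\alpha,M}(\H)$.
\end{remark}

\begin{definition}[Twice epi-differentiability]
The function $f$ is \textit{twice epi-differentiable} at $y_0$ for $v_0$ if $f(t,y_0)\in\R$ for all $t\geq0$ and the convex functions
\begin{equation}\label{eqq}
q_\t(w):=\frac{f(\t,y_0+\t w)-f(\t,y_0)-\t\langle v_0,w\rangle}{\t^2}
\end{equation}
M-converge. Their limit is denoted by $d^2_ef(y_0|v_0)$.
\end{definition}

\section{Main result}\label{secmain}

\begin{theorem}[Adly and Bourdin]\label{thmmain}
In the setting of Section~\ref{secdata}, suppose that:
\begin{enumerate}
\item[{\rm (i)}] $x'(0)$ exists;
\item[{\rm (ii)}] there are $0<\alpha\leq M$ such that $A(t,\cdot)\in\mathcal{A}_{\alpha,M}(\H)$ for all $t\geq0$;
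\item[{\rm (iii)}] $A$ is semi-differentiable at $y_0$;
\item[{\rm (iv)}] $f$ is twice epi-differentiable at $y_0$ for $v_0$;
\item[{\rm (v)}] $q:=d^2_ef(y_0|v_0)$ belongs to $\Gamma_0(\H)$.
\end{enumerate}
Then $y'(0)$ exists and
$$ y'(0)=\prox_{D_sA(y_0),\,q}(x'(0)). $$
\end{theorem}

\begin{proof}
The point $u:=\prox_{D_sA(y_0),\,q}(x'(0))$ is well defined by (v) and Remark~\ref{remclass}. With $p:=x'(0)-D_sA(y_0)(u)$, its definition says that $q(u)\in\R$ and
\begin{equation}\label{eqlimit}
\forall d\in\H,\quad q(u+d)\geq q(u)+\langle p,d\rangle .
\end{equation}
Suppose that the conclusion fails. Then there are $\varepsilon>0$ and $t_n\to0$ such that $u_n:=(y(t_n)-y_0)/t_n$ satisfies $\Vert u_n-u\Vert\geq2\varepsilon$. By (M1), choose $w_n\to u$ with $\limsup q_{t_n}(w_n)\leq q(u)$. After discarding finitely many indices, $q_{t_n}(w_n)$ is finite and $\Vert u_n-w_n\Vert\geq\varepsilon$. Put $z_n:=y_0+t_nw_n$. By (i) and (iii),
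$$ p_n:=\frac{x(t_n)-x(0)}{t_n}-\frac{A(t_n,z_n)-A(0,y_0)}{t_n}\longrightarrow p. $$

Test the variational inequality for $y(t_n)$ with $z_n$, and then use strong monotonicity:
\begin{align*}
f(t_n,y(t_n))-f(t_n,z_n)
&\leq\langle x(t_n)-A(t_n,y(t_n)),\,y(t_n)-z_n\rangle\\
&\leq\langle x(t_n)-A(t_n,z_n),\,y(t_n)-z_n\rangle-\alpha\Vert y(t_n)-z_n\Vert^2\\
&=t_n\langle v_0+t_np_n,\,u_n-w_n\rangle-\alpha t_n^2\Vert u_n-w_n\Vert^2 .
\end{align*}
After division by $t_n^2$, and in view of~\eqref{eqq}, this says that $d=u_n-w_n$ satisfies
\begin{equation}\label{eqkey}
q_{t_n}(w_n+d)+\alpha\Vert d\Vert^2\leq q_{t_n}(w_n)+\langle p_n,d\rangle .
\end{equation}

The vector $d=0$ satisfies~\eqref{eqkey} too. The left-hand side is convex in $d$ and the right-hand side is affine, so~\eqref{eqkey} holds on the whole segment $[0,u_n-w_n]$. In particular it holds at some $d_n$ with $\Vert d_n\Vert=\varepsilon$. Pass to a subsequence along which $d_n\rightharpoonup\bar d$. Then $w_n+d_n\rightharpoonup u+\bar d$ and $\langle p_n,d_n\rangle\to\langle p,\bar d\rangle$, so (M2) and~\eqref{eqkey} give
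$$ q(u+\bar d)+\alpha\varepsilon^2\leq\liminf q_{t_n}(w_n+d_n)+\alpha\varepsilon^2\leq q(u)+\langle p,\bar d\rangle . $$
This contradicts~\eqref{eqlimit}.
\end{proof}

\section{Applications to the proximity operator and to supporting hyperplanes}\label{secappl}

\subsection{Proto-differentiability of the proximity operator}
Let $\Prox_{A,f}(t,\cdot):=\prox_{A(t,\cdot),f(t,\cdot)}$ and $x_0:=x(0)$. For $h\in\H$, put
$$ P_\t(h):=\frac{\Prox_{A,f}(\t,x_0+\t h)-y_0}{\t}. $$
A map $P$ is the \textit{proto-derivative} of $\Prox_{A,f}$ at $x_0$ for $y_0$ if, for every $t_n\to0$, the graph of $P$ is the set of strong limits of sequences of the form $(h_n,P_{t_n}(h_n))$. The next statement contains~\cite[Theorem~41]{AB}.

\begin{proposition}
Under {\rm(ii)--(v)}, the map $P:=\prox_{D_sA(y_0),\,q}$ is the semi-derivative of $\Prox_{A,f}$ at $x_0$, and also its proto-derivative at $x_0$ for $y_0$.
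\end{proposition}

\begin{proof}
Theorem~\ref{thmmain} with $x(t)=x_0+th$ gives $P_\t(h)\to P(h)$ for each $h$. If $y_1$ and $y_2$ solve~\eqref{eqvi} for the right-hand sides $x_1$ and $x_2$, testing each inequality with the other solution and adding gives $\alpha\Vert y_1-y_2\Vert^2\leq\langle x_1-x_2,y_1-y_2\rangle$. Hence every $P_\t$ is $\frac1\alpha$-Lipschitz continuous. It follows that $P_{t_n}(h_n)\to P(h)$ whenever $t_n\to0$ and $h_n\to h$, which proves both assertions.
\end{proof}

\subsection{An explicit convergent supporting hyperplane}
A \textit{convergent supporting hyperplane} of $(q_\t)_{\t>0}$, in the sense of~\cite[Definition~32]{AB}, amounts to points $u_\t$ and subgradients $\xi_\t\in\partial q_\t(u_\t)$ such that $(u_\t,\xi_\t,q_\t(u_\t))$ converges in $\H\times\H\times\R$. The solution $y$ itself provides one.

\begin{proposition}
Assume {\rm(i)--(v)}, let $u$ and $p$ be as in the proof of Theorem~\ref{thmmain}, and put
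$$ u_\t:=\frac{y(\t)-y_0}{\t},\qquad \xi_\t:=\frac{x(\t)-A(\t,y(\t))-v_0}{\t}. $$
Then $\xi_\t\in\partial q_\t(u_\t)$ and $(u_\t,\xi_\t,q_\t(u_\t))\to(u,p,q(u))$.
\end{proposition}

\begin{proof}
Testing the inequality for $y(\t)$ with $y_0+\t w$ gives $q_\t(u_\t)\leq q_\t(w)+\langle\xi_\t,u_\t-w\rangle$ for all $w\in\H$, that is, $\xi_\t\in\partial q_\t(u_\t)$. Theorem~\ref{thmmain} gives $u_\t\to u$, and then $\xi_\t\to p$ by (i) and (iii). Let $t_n\to0$. Taking for $w$ the terms of a recovery sequence for $u$, we get $\limsup q_{t_n}(u_{t_n})\leq q(u)$. Finally (M2) gives $\liminf q_{t_n}(u_{t_n})\geq q(u)$.
\end{proof}

\section{Additional comments}\label{seccomments}

\subsection{Comments on Assumption (v)}
Assumption~(v) enters the proof only through the existence of a point $u$ with $q(u)\in\R$ satisfying~\eqref{eqlimit}. It cannot simply be deleted, because (i)--(iv) do not even make the difference quotients of $y$ bounded. The following variant of~\cite[Example~31]{AB} shows this.

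\begin{example}\label{exsqrt}
Take $\H=\R$, $A(t,z)=z$, $x(t)=0$ and $f(t,z)=\vert z-\sqrt t\vert$. Then $y_0=v_0=0$, and $q_\t(w)=-w/\t$ for $w\leq\t^{-1/2}$. Let $t_n\to0$. If $w_n\to w<0$, then $q_{t_n}(w_n)\to+\infty$. If $w\geq0$, then $q_{t_n}(w+\sqrt{t_n})\to-\infty$. Thus (i)--(iv) hold, with $q=+\infty$ on $(-\infty,0)$ and $q=-\infty$ on $\R_+$. However $y(t)=\sqrt t$ for $0\leq t\leq1$.
\end{example}

\subsection{Comments on the other assumptions}
The Lipschitz continuity of $A$ and the lower semi-continuity of $f$ serve only to produce $y(t)$ and $u$. Once these solutions are given, the proof uses the limit in Definition~\ref{defsemi} in the single direction $u$, and (M1) at the single point $u$. The only property of the space that it uses is that bounded sequences have weakly convergent subsequences. Provided that $y(t)$ and $u$ exist, the proof therefore applies word for word in a reflexive Banach space, with $A$ and $x$ taking values in the dual.

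\medskip

The term $f(\t,y_0)$ of~\eqref{eqq} cancels in~\eqref{eqkey}. It may thus be replaced by any real number $c(\t)$, and then $f(\t,y_0)$ need not be finite. This freedom of normalization is already pointed out in~\cite[Section~6.1]{AB}.

\end{document}
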